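# ADAPTIVE RESIDUAL WEIGHTS TRAIN OPERATOR NETWORKS AT MINIMAL WIDTH FOR FULL-RANK POLYNOMIAL FORCING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An operator network for a fixed linear PDE can drive its variational loss to zero only if its last hidden layer has at least $n$ neurons, where $n$ is the rank of the forcing family. We show, in four settings, that $n$ neurons suffice once the residual is weighted by a matrix computed from its own covariance. In the first three, the forcing is a polynomial of any degree with linearly independent coefficient vectors, and the loss is evaluated exactly. They cover shallow sine networks with Gaussian parameters, deep networks with entire activations and complex parameters, and deep networks with analytic activations under a Sobolev-type loss. The fourth covers finitely many linearly independent forcing samples. Gradient descent on all layers converges to zero loss from almost every hidden-layer initialization, given an explicit initial readout and, for deep networks, at least one neuron per active variable in each layer. No regularization and no hypothesis on the trajectory is needed. We also prove convergence rates, and show that the exponent is sharp for preconditioned bias-free sine networks of minimal width.

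## 1 INTRODUCTION

Operator networks with variational loss, such as ULGNet (Choi et al., 2023) and FEONet (Lee et al., 2023), learn the solution operator of a PDE without labelled solutions. The network outputs the coefficients of a Galerkin expansion and is trained on the residual of the Galerkin system. Their approximation and generalization errors have been analyzed (Hong et al., 2024). Their optimization is much less understood.

Our starting point is *Understanding optimization of operator networks with variational loss for solving PDEs* (Anonymous, n.d.). Using restricted strong convexity (RSC), it proves a contraction estimate under two hypotheses on the unknown trajectory. The iterates must stay in a fixed ball (A1). A curvature $q_t$ must stay above a threshold that is small only for very wide networks (A2). That paper then proposes, on heuristic grounds, to protect $q_t$ by weighting the loss with residuals already computed during training.

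This raises a question: can weights computed from the residual guarantee convergence, and at what width? We show that, for the problems below, they guarantee it at the smallest possible width. The weight is a matrix acting on the outputs, so the mechanism relies on operator networks having many outputs. Our contributions are as follows.

- We prove that gradient descent (GD) on a reweighted variational loss converges to zero loss at every width $m\ge n$, for polynomial forcing with independent coefficient vectors in Settings 1–3 below (Theorem 3.4 and Corollary 4.2). For $m<n$ this is impossible.
- In Settings 1 and 2, the forcing may depend on $s$ unknown directions of a $d$-dimensional parameter. For degree $k$, the width is $\binom{s+k}{k}$, whatever $d$ is. In Setting 1 with $s\ge2$, a fixed-feature model needs order $d^k$ features (Proposition 3.8).
- We prove polynomial rates in the accumulated step size, except for sine networks wider than $n$. The exponent depends on a condition number. For preconditioned bias-free sine networks of width $n$, it can be brought arbitrarily close to $2/(k+2)$, and it cannot exceed that value (Theorems 3.5 and 3.6).
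- For linearly independent forcing samples, the same weight keeps $q_t$ bounded away from zero and gives geometric convergence, for any smooth architecture and any admissible starting point (Theorem 3.7).

## 2 PRELIMINARY

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm.

### 2.1 NEURAL NETWORKS

A fully connected network with real weights and activation $\phi$ is given by
$$\alpha^{(0)}=\omega,\qquad \alpha^{(l)}=\phi\big(W^{(l)}\alpha^{(l-1)}+b^{(l)}\big),\qquad \psi=\alpha^{(L)},\qquad \widehat\alpha=V\psi .$$
The last hidden layer $\psi$ has $m$ neurons, and $V\in\mathbb R^{N\times m}$ is the readout. We write $W=W^{(1)}$, with rows $w_j$. The hidden parameters are denoted by $\vartheta$, and $\theta=(V,\vartheta)$.

### 2.2 OPERATOR NETWORK WITH THE VARIATIONAL LOSS FORM

A Galerkin discretization of a linear PDE with $N$ basis functions gives a system $A\alpha=g(\omega)$, where $\omega$ parametrizes the forcing. We assume only that $A\in\mathbb R^{N\times N}$ is invertible and independent of $\omega$.

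For vector-valued functions of $\omega$, let $[u,v]$ be the matrix of inner products of their components, and let $\|u\|^2=\operatorname{tr}[u,u]$. Unless stated otherwise, $[u,v]=\mathbb E[uv^\top]$. The variational loss is
$$\mathcal L(\theta)=\tfrac12\|A\widehat\alpha-g\|^2 .$$
Put $\Gamma=[g,g]$ and $n=\operatorname{rank}\Gamma$. Let $\mathcal P$ be the $n$-dimensional space of scalar functions spanned by the components of $g$.

**Width $n$ is necessary.** If $m<n$, some unit vector $\xi\in\operatorname{range}\Gamma$ is orthogonal to the range of $AV$. Hence $2\mathcal L\ge\xi^\top\Gamma\xi\ge\lambda_n(\Gamma)>0$ for every $\theta$, where $\lambda_n(\Gamma)$ is the smallest nonzero eigenvalue.

## 3 GLOBAL CONVERGENCE AT MINIMAL WIDTH

### 3.1 CONVERGENCE OF THE WEIGHTED VARIATIONAL LOSS

**Assumption 1** (Network and parameters). *One of the following holds.*

- **Setting 1.** *$\omega\sim N(0,I_d)$ and $\psi=\sin(W\omega+b)$. The variant without biases is called **Setting 1°**.*
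- **Setting 2.** *$\omega$ is uniform on the unit sphere of $\mathbb C^d$, and $[u,v]=\operatorname{Re}\mathbb E[u\bar v^\top]$. The depth is arbitrary. The activation is entire, real on $\mathbb R$ and not a polynomial, for example GELU or erf.*
- **Setting 3.** *$\omega$ has any compactly supported law on $\mathbb R^d$, possibly an empirical one. The depth is arbitrary. The activation is real analytic and not a polynomial, for example $\tanh$. With $k$ as in Assumption 2,*
$$[u,v]=\sum_{|\nu|\le k}\partial^\nu u(0)\,\partial^\nu v(0)^\top+\mathbb E\int_0^1\partial_x^{k+1}u(x\omega)\,\partial_x^{k+1}v(x\omega)^\top dx .$$
- **Setting 4.** *$\omega$ is uniform on samples $\omega_1,\dots,\omega_M$, and $\psi$ is any map of class $C^2$ in $\vartheta$.*

In Setting 2, convergence on the sphere implies locally uniform convergence in the unit ball, including at its real points. In Setting 3, Taylor's formula shows that the loss dominates the mean square residual up to a constant.

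**Assumption 2** (Forcing). *In Settings 1–3,*
$$g(\omega)=\sum_{|\nu|\le k}g_\nu\,(U^\top\omega)^\nu ,$$
*where $k\ge1$, the matrix $U\in\mathbb R^{d\times s}$ has orthonormal columns, and the vectors $g_\nu\in\mathbb R^N$ are linearly independent. In Setting 1°, $k$ is odd and the sum runs over odd $|\nu|$ only. In Setting 3, $U=I_d$. In Setting 4, the vectors $g(\omega_1),\dots,g(\omega_M)$ are linearly independent.*

The phrase "Settings 1–3" always includes Setting 1°. In Settings 1, 2 and 3, the space $\mathcal P$ consists of all polynomials of degree at most $k$ in $U^\top\omega$, so $n=\binom{s+k}{k}$. In Setting 1° it consists of the odd ones. In Setting 4 it consists of all functions on the samples, so $n=M$. The independence condition holds for almost every choice of the vectors once $N\ge n$. The algorithm is never given $U$.

**Definition 3.1.** *Choose $P_1\in\mathbb R^{n\times N}$ with $P_1\Gamma P_1^\top=I$. Let the rows of $P_2$ be an orthonormal basis of $\ker\Gamma$, and stack $P_1$ and $P_2$ into an invertible matrix $P$. Define*
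$$h=P_1g,\qquad f=P_1A\widehat\alpha,\qquad r=f-h,\qquad e=P_2A\widehat\alpha,\qquad C=[r,r].$$
*A parameter is **admissible** if $C\prec I$. For admissible $\theta$, the weight and the objective are*
$$\Lambda=(I-C)^{-1},\qquad \Psi(\theta)=-\tfrac12\log\det(I-C)+\tfrac12\|e\|^2 .$$

The components of $h$ form an orthonormal basis of $\mathcal P$, and $(r,e)=P(A\widehat\alpha-g)$. Admissibility means that the network beats the zero predictor on every nonzero linear combination of the components of $h$. The derivative of $\Psi$ is
$$d\Psi=\operatorname{tr}\big(\Lambda[r,df]\big)+\operatorname{tr}[e,de]. \tag{1}$$
Thus $\nabla\Psi$ is the gradient of the weighted variational loss $\frac12\|\Lambda^{1/2}r\|^2+\frac12\|e\|^2$ with the current weight held fixed.

Let $\ell=\|r\|^2+\|e\|^2$, which is comparable to $\mathcal L$. From $x\le-\log(1-x)\le x/(1-x)$ and $1-\|C\|_2\ge\det(I-C)$ we get
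$$1-\|C\|_2\ge e^{-2\Psi},\qquad 2\Psi e^{-2\Psi}\le\ell\le2\Psi . \tag{2}$$

We train by GD with backtracking. Fix $c\in(0,1)$ and write $\Psi_t=\Psi(\theta_t)$. Set $\theta_{t+1}=\theta_t-\eta_t\nabla\Psi_t$, where $\eta_t$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ for which $\theta_{t+1}$ is admissible and
$$\Psi_{t+1}\le\Psi_t-c\,\eta_t|\nabla\Psi_t|^2 . \tag{3}$$

The analysis uses a smoothing operator that the network can realize by moving its own weights. In Settings 1–3, put $a=UU^\top+(k+2)(I-UU^\top)$ and define $\mathcal N$, $D$ and $\gamma$ as follows.

| Setting | $\mathcal N$ | $D$ | $\gamma$ |
|---|---|---|---|
| 1 | $(a\omega)\cdot\nabla-\operatorname{tr}(a\nabla^2)$ | $\operatorname{diag}(w_j^\top aw_j)$ | $1$ |
| 1° | as in Setting 1 | as in Setting 1 | $2$ |
| 2 | $(a\omega)\cdot\nabla$ | $0$ | $1$ |
| 3 | $\omega\cdot\nabla$ | $0$ | $1/2$ |

In Setting 1, $\mathcal N$ acts on smooth functions with polynomially bounded derivatives, and in Setting 1° on the odd ones. In Setting 2 it acts on entire functions with real Taylor coefficients, and in Setting 3 on smooth functions.

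**Lemma 3.2.** *Under Assumption 2, in Settings 1–3:*

1. *$\mathcal N$ preserves $\mathcal P$ and is symmetric on it, with eigenvalues in $[\max(0,\gamma-1),k]$.*
2. *$\mathcal N$ preserves $\mathcal P^\perp$, and $[u,\mathcal Nu]\ge(k+\gamma)\|u\|^2$ for scalar $u\in\mathcal P^\perp$.*
3. *The derivative of $\widehat\alpha$ in the direction $(\delta W,\delta V)=(Wa,VD)$ is $\mathcal N\widehat\alpha$.*

The next inequality takes the place of RSC. It holds at every admissible point. Let $T=PA$ and $\kappa=\|T\|_2\|T^{-1}\|_2$.

**Lemma 3.3.** *Under Assumption 2, in Settings 1–3, every admissible $\theta$ satisfies*
$$\gamma\,\ell\le\langle\nabla_W\Psi,Wa\rangle+K(\theta)\,|V|\,|\nabla_V\Psi|,$$
*where $K(\theta)=\kappa\big(k+2(k+2)\|C\|_2^{1/2}\big)+\|D\|_2$.*

*Proof.* Both lemmas are proved in Appendix B.1. □

The proof explains the choice of weight. For any positive definite $\Lambda$, it produces the lower bound $\operatorname{tr}\big(\Lambda C\Delta(I-C)\big)$, with a fixed matrix $\Delta\succeq\gamma I$. The factor $I-C$ degenerates when the network loses a direction of the forcing. Our weight cancels exactly this factor.

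**Theorem 3.4** (Global convergence). *Under Assumption 2, in Settings 1–3, GD from every admissible $\theta_0$ satisfies $\mathcal L(\theta_t)\to0$.*

*Proof.* See Appendix B.2. □

The width enters only through the existence of an admissible point. Section 4 constructs such points for all $m\ge n$.

### 3.2 THE IMPACT OF THE CONDITION NUMBER ON CONVERGENCE

The condition number affects neither the required width nor whether training converges. It does enter our rate. Let $\tau_t=1+\sum_{i<t}\eta_i$ be the accumulated step size, which tends to infinity by Lemma B.1.

**Theorem 3.5** (Rate). *Under Assumption 2, consider Setting 2 or 3, or Setting 1 or 1° with $m=n$. From every admissible $\theta_0$,*
$$\mathcal L(\theta_t)=O(\tau_t^{-p})\qquad\text{for all }\ 0<p<\frac{c\gamma}{c\gamma+\kappa k}.$$
*In Settings 1 and 1°, moreover, $\tau_t\ge c_0\sqrt t$ for some $c_0>0$. The constants depend on the problem, $\theta_0$, $c$ and $p$.*

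Writing $V=T^{-1}\widetilde V$ and training $\widetilde V$ replaces $A$ by $AT^{-1}$ and gives $\kappa=1$. This is an exact preconditioner, comparable to the "Type 1" preconditioner of Anonymous (n.d.). In Setting 1°, the exponent then tends to $2/(k+2)$ as $c\to1$. That value cannot be improved.

**Theorem 3.6** (Sharpness). *Under Assumption 2, in Setting 1° with $m=n$, there is $c_1>0$ such that $|V|\ge c_1\mathcal L^{-k/4}$ whenever $\mathcal L$ is small enough. Consequently, GD with backtracking never achieves $\mathcal L(\theta_t)=O(\tau_t^{-p})$ with $p>2/(k+2)$. This holds for the objective $\Psi$ and for $\frac12\|Q(A\widehat\alpha-g)\|^2$ with any fixed invertible $Q$.*

*Proof.* Theorem 3.5 is proved in Appendix B.2, and Theorem 3.6 in Appendix B.3. □

### 3.3 RELATION TO RSC AND NTK

A sine network is bounded, so it never equals a nonconstant polynomial. In Settings 1 and 1°, the convergent trajectories of Theorem 3.4 therefore leave every ball. No analysis that assumes (A1) can describe them.

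In Setting 4, the weight instead produces the behaviour that RSC assumes. Let $J$ be the Jacobian of $\theta\mapsto(\widehat\alpha(\omega_j))_{j\le M}$, so that $JJ^\top$ is the neural tangent kernel (NTK). The RSC quantity for our update is
$$q_t=\frac{|J\nabla\Psi_t|^2}{M|\nabla\Psi_t|^2},$$
defined when $\nabla\Psi_t\neq0$.

**Theorem 3.7.** *Under Assumption 2, in Setting 4, GD from every admissible $\theta_0$ converges to a point of zero loss, and $\mathcal L(\theta_t)$ decays geometrically in $t$. Both $\lambda_{\min}(JJ^\top)$ and $q_t$ stay bounded away from zero.*

The width in Theorem 3.4 is also out of reach for kernel models. This follows from a standard symmetry argument (compare Yehudai & Shamir, 2019).

**Proposition 3.8.** *In Setting 1, let Assumption 2 hold with $s\ge2$ and $U$ uniformly random. Suppose all outputs of a model lie in a fixed function space of dimension $m'$. However the model is fitted, $\mathbb E_U\ell\ge1-m'/d_k$. Here $d_k$ is the dimension of the space of harmonic homogeneous polynomials of degree $k$ on $\mathbb R^d$, so $d_k\asymp d^k$ for fixed $k$.*

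*Proof.* Both statements are proved in Appendix B.4. □

A linearized sine network has $m'\le m(d+2)$, so it needs width of order at least $d^{k-1}$. The trained network needs $\binom{s+k}{k}$.

## 4 AN ADAPTIVE WEIGHT ALGORITHM

It remains to find an admissible starting point without solving the PDE. Let $\Phi=[\psi,h]\in\mathbb R^{m\times n}$, with pseudoinverse $\Phi^+$.

**Proposition 4.1.** *Let Assumptions 1 and 2 hold, with $m\ge n$. If $\Phi$ has rank $n$, then $V=\varepsilon(P_1A)^\top\Phi^+$ is admissible for all small $\varepsilon>0$. The rank condition holds for almost every $\vartheta$ in the following cases:*

- *Settings 1 and 1°;*
- *Settings 2 and 3, if every hidden layer has at least $s$ neurons;*
- *Setting 4, for fully connected networks with biases and a real analytic non-polynomial activation.*

*Proof.* See Appendix B.5. □

---

**Algorithm 1** Gradient descent with residual covariance weights.

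**Input:** $A$, $g$ and $c\in(0,1)$.

1. Compute $P$ from $\Gamma=[g,g]$.
2. Draw $\vartheta_0$ from any distribution with a density.
3. Set $V_0=\varepsilon(P_1A)^\top\Phi^+$, halving $\varepsilon$ until $C\prec I$.
4. For $t=0,1,\dots$, compute $\Lambda_t=(I-[r_t,r_t])^{-1}$, backpropagate the weighted residual $(\Lambda_tr_t,e_t)$, and take the backtracking step (3).

---

The weight requires one $n\times n$ covariance matrix and its factorization. The algorithm never inverts $A$ and never forms the NTK. Theorems 3.4 and 3.7 and Proposition 4.1 give our final statement.

**Corollary 4.2.** *Let Assumptions 1 and 2 hold, in one of the cases listed in Proposition 4.1. If $m\ge n$, Algorithm 1 satisfies $\mathcal L(\theta_t)\to0$ with probability one. If $m<n$, then $\inf_\theta\mathcal L>0$.*

## 5 CONCLUSION AND LIMITATIONS

For the problems considered here, a weight computed from the residual removes the gap between the width needed to represent the solution operator and the width needed to train it.

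The results have several limitations.

- The matrix $A$ is fixed, so variable coefficients as inputs are not covered.
- The independence condition in Assumption 2 is essential to the proof.
- For deep networks outside Setting 4, we need complex parameters or a Sobolev-type loss.
- The loss is evaluated exactly, and we give no sample complexity bound.
- The number $\kappa$ includes the whitening of the forcing and can be large. The results are convergence guarantees, not claims of practical speed, and we report no experiments.

Whether the unweighted loss admits a similar theorem for almost every initialization remains open.

## REFERENCES

Andoni, Panigrahy, Valiant, Zhang. Learning polynomials with neural networks. ICML, 2014.

Anonymous. Understanding optimization of operator networks with variational loss for solving PDEs. Manuscript, n.d.

Arjevani, Bruna, Kileel, Polak, Trager. Geometry and optimization of shallow polynomial networks. arXiv:2501.06074, 2025.

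Arora, Cohen, Golowich, Hu. A convergence analysis of gradient descent for deep linear neural networks. ICLR, 2019.

Banerjee, Cisneros-Velarde, Zhu, Belkin. Restricted strong convexity of deep learning models with smooth activations. ICLR, 2023.

Bietti, Bruna, Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. Preprint, 2023.

Box, Draper. The Bayesian estimation of common parameters from several responses. Biometrika, 1965.

Choi, Kim, Hong. Unsupervised Legendre–Galerkin neural network for solving partial differential equations. IEEE Access, 2023.

Damian, Lee, Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.

De Ryck, Bonnet, Mishra, de Bézenac. An operator preconditioning perspective on training in physics-informed machine learning. ICLR, 2024.

Heinlein, Taraz. The error of deep operator networks is the sum of its parts. arXiv:2602.21910, 2026.

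Hong, Ko, Lee. Error analysis for finite element operator learning methods for solving parametric second-order elliptic PDEs. Preprint, 2024.

Kranz, Gallon, Dereich, Jentzen. SAD neural networks: divergent gradient flows and asymptotic optimality via o-minimal structures. NeurIPS, 2025.

Lee, Ko, Hong. Finite element operator network for solving parametric PDEs. Preprint, 2023.

Nesterov, Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

Nguyen, Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS, 2020.

Pinkus. Approximation theory of the MLP model in neural networks. Acta Numerica, 1999.

Refinetti, Goldt. The dynamics of representation learning in shallow, non-linear autoencoders. ICML, 2022.

Wen, Mishra, Zeinhofer. Preconditioned physics-informed neural operator training. arXiv:2609.36216, 2026.

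Yehudai, Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.

## A RELATED WORKS

**Weights and preconditioning.** The RSC analysis of Anonymous (n.d.) builds on Banerjee et al. (2023). The idea of protecting convergence with weights computed from the variational residual comes from that analysis, although our weight is different. De Ryck et al. (2024) and Wen et al. (2026) precondition physics-informed losses to improve their conditioning. Heinlein & Taraz (2026) study fixed reweighting of output modes, which is close to our matrix $P$.

The function $-\log\det(I-C)$ is the classical barrier for the spectral norm ball (Nesterov & Nemirovskii, 1994). Determinant criteria for multi-response regression go back to Box & Draper (1965). Admissibility is an analogue of the deficiency margin that Arora et al. (2019) use for linear networks.

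**Polynomial targets.** The closest result is that of Kranz et al. (2025). For a class of analytic activations and nonlinear polynomial targets, they show that gradient flow reaches zero loss while the weights diverge. They assume a hidden layer of width at least $N\big(\binom{d+k}{k}-d\big)$ and an initial loss below an unspecified threshold, and they leave discrete GD open. We obtain almost sure convergence of GD at minimal width. In exchange, we reweight the loss and require Assumptions 1 and 2.

That neurons with small weights span polynomials is classical (Pinkus, 1999). For sigmoidal autoencoders, Refinetti & Goldt (2022) found by a heuristic analysis that the readout grows like $t^{1/6}$. This agrees with the exponents of Theorem 3.6 for $k=1$. Arjevani et al. (2025) show that gradient flow on polynomial networks can fail at every width for certain initializations.

Andoni et al. (2014) learn polynomials at widths that grow with the dimension and the accuracy, and already use the orthogonality of monomials for complex inputs. Damian et al. (2022) and Bietti et al. (2023) learn scalar targets with hidden directions, by layerwise or two-timescale training. Our theorem does not cover scalar targets of higher degree.

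**Finite samples.** Nguyen & Mondelli (2020) prove convergence with one layer of width $M$ under quantitative conditions on the initialization. In Setting 4, training the readout alone would also converge. Theorem 3.7 shows that training all layers, from hidden weights of any scale, cannot destroy this.

## B PROOFS

### B.1 PROOFS OF LEMMAS 3.2 AND 3.3

*Proof of Lemma 3.2.* Rotate coordinates so that $U$ consists of the first $s$ coordinate vectors.

In Setting 1, $\mathcal N$ is an Ornstein–Uhlenbeck operator. It is symmetric by Gaussian integration by parts, and the Hermite polynomials $\mathrm{He}_\nu$ form an orthogonal eigenbasis. In Setting 2, the monomials $\omega^\nu$ are eigenfunctions. They are orthogonal because the sphere is invariant under coordinatewise phase rotations, and Taylor series converge uniformly on it.

In both cases the eigenvalue is
$$\nu_1+\dots+\nu_s+(k+2)(\nu_{s+1}+\dots+\nu_d).$$
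It is at most $k$ exactly for the basis functions in $\mathcal P$, and at least $k+1$ otherwise. In Setting 1° only odd $|\nu|$ occur and $k$ is odd. The eigenvalues then lie in $[1,k]$ on $\mathcal P$ and are at least $k+2$ elsewhere. Parseval's identity gives claims 1 and 2.

In Setting 3, the monomials of degree at most $k$ are orthogonal eigenfunctions. The space $\mathcal P^\perp$ consists of the functions whose derivatives up to order $k$ vanish at $0$, and $\mathcal N$ preserves it. For such a function $u$, put $y(x)=\partial_x^{k+1}u(x\omega)$. Then $\partial_x^{k+1}(\mathcal Nu)(x\omega)=(k+1)y+xy'$, and
$$\int_0^1y\big((k+1)y+xy'\big)\,dx=\big(k+\tfrac12\big)\int_0^1y^2dx+\tfrac12y(1)^2 .$$
This gives claims 1 and 2.

For claim 3, note that $\psi$ depends on $W$ and $\omega$ only through $W\omega$. Its derivative in the direction $Wa$ is therefore $(a\omega)\cdot\nabla\psi$. For sine neurons we also have $-\operatorname{tr}(a\nabla^2)\psi=D\psi$. □

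*Proof of Lemma 3.3.* Write $f=Zh+f_\perp$, where $Z=[f,h]$ and the components of $f_\perp$ lie in $\mathcal P^\perp$. With $E=Z-I$,
$$r=Eh+f_\perp,\qquad C=EE^\top+[f_\perp,f_\perp],\qquad [r,f]=E+C . \tag{4}$$
By Lemma 3.2, $\mathcal Nh=Sh$ for a symmetric matrix $S$ with $0\preceq S\preceq kI$. Put
$$\Delta=(k+\gamma)I-S\succeq\gamma I,\qquad \mathcal N'=\mathcal N-(k+\gamma).$$
Then $\mathcal N'f=-Z\Delta h+\mathcal N'f_\perp$, so
$$[r,\mathcal N'f]=-E\Delta Z^\top+[f_\perp,\mathcal N'f_\perp]. \tag{5}$$
The last matrix has positive semidefinite symmetric part, by claim 2 of Lemma 3.2.

Let $H$ be block diagonal, with blocks $S+(C-E)\Delta$ and $-I_{N-n}$. Consider the parameter direction
$$\delta W=Wa,\qquad \delta V=VD-T^{-1}HTV . \tag{6}$$
Since $S+(C-E)\Delta=(k+\gamma)I-(Z-C)\Delta$, claim 3 of Lemma 3.2 gives
$$\delta f=\mathcal N'f+(Z-C)\Delta f,\qquad \delta e=(\mathcal N+1)e .$$
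By (4) and (5),
$$\begin{aligned}
\operatorname{tr}\big(\Lambda[r,\delta f]\big)
&\ge\operatorname{tr}\Big(\Lambda\big(-E\Delta Z^\top+(E+C)\Delta(Z^\top-C)\big)\Big)\\
&=\operatorname{tr}\big(\Lambda C\Delta(I-C)\big)+\operatorname{tr}\big(\Lambda(C\Delta E^\top-E\Delta C)\big)\\
&=\operatorname{tr}(C\Delta)\ \ge\ \gamma\|r\|^2 .
\end{aligned} \tag{7}$$
The last equality holds because $C\Delta E^\top-E\Delta C$ is antisymmetric and $(I-C)\Lambda=I$.

Claims 1 and 2 of Lemma 3.2 also give $\operatorname{tr}[e,\delta e]\ge\gamma\|e\|^2$. By (1), the derivative of $\Psi$ in the direction (6) is at least $\gamma\ell$.

Finally, (4) gives $\|E\|_2\le\|C\|_2^{1/2}<1$, and $\|\Delta\|_2\le k+2$. Hence $\|H\|_2\le k+2(k+2)\|C\|_2^{1/2}$ and $|\delta V|\le K(\theta)|V|$. □

### B.2 PROOFS OF THEOREMS 3.4 AND 3.5

Fix $R_0\ge\max(2,|\theta_0|)$ and put $R_t=R_0+\sum_{i<t}\eta_i|\nabla\Psi_i|$, so that $|\theta_t|\le R_t$. By (3) and the Cauchy–Schwarz inequality,
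$$\sum_t\eta_t|\nabla\Psi_t|^2\le\Psi_0/c,\qquad R_t\le R_0+\sqrt{\tau_t\Psi_0/c}. \tag{8}$$

**Lemma B.1.** *If $(\theta_t)$ is bounded, then $\inf_t\eta_t>0$. In all cases $\tau_t\to\infty$.*

*Proof.* By (2), the set $\{\Psi\le\Psi_0\}$ is closed in parameter space. Bounded iterates therefore lie in a compact set of admissible points. The gradient and Hessian of $\Psi$ are bounded on a neighbourhood of that set, so all sufficiently small steps are accepted. If $\tau_t$ were bounded, (8) would bound the iterates, and $\inf_t\eta_t>0$ would give a contradiction. □

Let $F(\tau)$ and $R(\tau)$ interpolate $\Psi_t$ and $R_t$ linearly between the times $\tau_t$. Then (3) gives $c\dot R^2\le-\dot F$ almost everywhere on $[1,\infty)$. The next lemma is a weighted Hardy inequality argument.

**Lemma B.2.** *Suppose $\sum_{i<t}\eta_i\Psi_i\le\beta R_t^2+O(1)$. Then $\Psi_t=O(\tau_t^{-p})$ for all $0<p<c/(c+4\beta)$.*

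*Proof.* Since $\eta_t\le1$, the function $G(\tau)=\int_1^\tau F$ satisfies $G\le\beta R^2+\beta'$ for some constant $\beta'$. For $x>1$, put
$$Y=\int_1^x\tau^{p-1}F\,d\tau,\qquad X=x^{p-1}R(x)^2+(1-p)\int_1^x\tau^{p-2}R^2\,d\tau .$$
Three integrations by parts give
$$Y=x^{p-1}G(x)+(1-p)\int_1^x\tau^{p-2}G\,d\tau\le\beta X+\beta',$$
$$X=R_0^2+2\int_1^x\tau^{p-1}R\dot R\,d\tau\le R_0^2+\frac X2+\frac{2}{1-p}\int_1^x\tau^p\dot R^2d\tau,$$
$$c\int_1^x\tau^p\dot R^2d\tau\le-\int_1^x\tau^p\dot F\,d\tau\le\Psi_0+pY .$$
Together they yield $Y\le O(1)+\frac{4\beta p}{c(1-p)}Y$. The coefficient of $Y$ on the right is less than one, so $Y$ is bounded uniformly in $x$. As $F$ is nonincreasing, $F(x)(x^p-1)/p\le Y$. □

**Lemma B.3.** *In Settings 1 and 1° with $m=n$, the norm $\|D\|_2$ is bounded on $\{\Psi\le\Psi_0\}$ and tends to zero as $\Psi\to0$.*

*Proof.* The matrix $Z=P_1AV\Phi$ is invertible because $\|E\|_2<1$. Hence the square matrix $P_1AV$ is invertible, and each neuron has the form $\psi_j=\xi^\top f$ with $\xi\ne0$. Let $\Pi$ be the orthogonal projection onto $\mathcal P$. By (4),
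$$\frac{\|\psi_j-\Pi\psi_j\|}{\|\Pi\psi_j\|}\le\frac{\|C\|_2^{1/2}}{1-\|C\|_2^{1/2}} . \tag{9}$$
As $|w_j|\to\infty$, we have $\|\Pi\psi_j\|\to0$ and $\|\psi_j\|^2\to\frac12$, uniformly in the bias. By (2) and (9), $|w_j|$ is therefore bounded by some $\bar w$.

On the compact set where $\varepsilon\le|w_j|\le\bar w$ and $b_j\in\mathbb R/2\pi\mathbb Z$, the neuron is never a polynomial. The left side of (9) is thus bounded away from zero there. Hence $w_j\to0$ as $C\to0$. □

*Proof of Theorem 3.5.* The function $K$ is bounded along the trajectory, by Lemma B.3 or because $D=0$. Let $\Xi_t=\frac12\operatorname{tr}(W_taW_t^\top)\ge0$. Then
$$\eta_t\langle\nabla_W\Psi_t,W_ta\rangle\le\Xi_t-\Xi_{t+1}+\tfrac{k+2}{2}\eta_t^2|\nabla\Psi_t|^2,$$
$$\eta_t|V_t||\nabla_V\Psi_t|\le R_t(R_{t+1}-R_t)\le\tfrac12(R_{t+1}^2-R_t^2).$$
Fix $t_0$ and let $\bar K=\sup_{t\ge t_0}K(\theta_t)$. Multiply the inequality of Lemma 3.3 by $\eta_t$, sum from $t_0$, and use (2) and (8). This gives
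$$2\gamma e^{-2\Psi_{t_0}}\sum_{t_0\le i<t}\eta_i\Psi_i\le\tfrac12\bar KR_t^2+O(1).$$
Lemma B.2 therefore applies with $4\beta=\bar Ke^{2\Psi_{t_0}}/\gamma$.

Taking $t_0=0$ shows that $\Psi_t\to0$. Then $C\to0$ and $D\to0$, so $4\beta\to\kappa k/\gamma$ as $t_0\to\infty$. This gives the stated range of $p$.

For sine networks, the first two derivatives of $\theta\mapsto\widehat\alpha\in L^2$ are $O(1+|V|)$, uniformly in $\vartheta$. On $\{\Psi\le\Psi_0+1,\ |V|\le2R_t\}$, the gradient of $\Psi$ is thus $O(R_t)$ and its Hessian is $O(R_t^2)$. By Taylor's formula and continuity, every step with $\eta$ below a small multiple of $R_t^{-2}$ stays in this set and satisfies (3). By (8), $\eta_t\tau_t$ is bounded away from zero. So is $\tau_{t+1}^2-\tau_t^2$, and hence $\tau_t\ge c_0\sqrt t$. □

*Proof of Theorem 3.4.* By Theorem 3.5, only sine networks with $m>n$ remain. Here $D$ may be unbounded, so we treat high frequencies separately.

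We claim that there are constants $R_*$ and $c_2$ such that
$$\gamma\ell\le c_2R\log R\,|\nabla\Psi|+R^{-1}\qquad\text{whenever }\Psi\le\Psi_0\text{ and }R\ge\max(R_*,|\theta|). \tag{10}$$

Let $\rho=4\sqrt{\log R}$. One of the $m+1$ intervals $(i\rho,(i+1)\rho]$, with $0\le i\le m$, contains no $|w_j|$. Call neuron $j$ *low* if $|w_j|\le i\rho$ and *high* otherwise. Split $f=f^{\rm lo}+f^{\rm hi}$ and $e=e^{\rm lo}+e^{\rm hi}$ accordingly.

For a fixed polynomial $u$, the quantity $\mathbb E[u(\omega)\exp(\mathrm i\,v\cdot\omega)]$ is a polynomial in $v$ times $\exp(-|v|^2/2)$. It is therefore $O(R^{-7})$ for $|v|\ge\rho$. Every high frequency is at distance at least $\rho$ from $0$, from every low frequency, and from their negatives. Applying $\mathcal N$ to a low neuron introduces only polynomial factors of degree at most one, with coefficients $O(\log R)$. Since $|V|\le R$, the matrices
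$$[f^{\rm hi},h],\qquad[f^{\rm hi},f^{\rm lo}],\qquad[f^{\rm hi},\mathcal Nf^{\rm lo}],\qquad[e^{\rm hi},e^{\rm lo}],\qquad[e^{\rm hi},\mathcal Ne^{\rm lo}]$$
are all $O(R^{-4})$.

Modify the direction (6) as follows. For each high neuron, replace its row of $Wa$ by zero and its entry of $D$ by $k+\gamma$. The new direction has norm $O(R\log R)$, and it gives
$$\delta f=\mathcal N'f^{\rm lo}+(Z-C)\Delta f,\qquad \delta e=(\mathcal N+1)e^{\rm lo}+(k+\gamma+1)e^{\rm hi}.$$
Apply (5) to $f^{\rm lo}$ and use $[f^{\rm lo},h]=Z+O(R^{-4})$. This shows that $[r,\mathcal N'f^{\rm lo}]$ equals $-E\Delta Z^\top$, plus a matrix with positive semidefinite symmetric part, plus $O(R^{-4})$.

Since $\|\Lambda\|_2\le e^{2\Psi_0}$, inequality (7) holds up to $O(R^{-4})$. Likewise $\operatorname{tr}[e,\delta e]\ge\gamma\|e\|^2-O(R^{-4})$. This proves (10).

Now suppose that $\Psi_t$ decreases to a positive limit. By (2), $\ell$ is bounded away from zero. Choosing $R_0$ large, we obtain from (10) that $|\nabla\Psi_t|\ge c_3/(R_t\log R_t)$ for some $c_3>0$. By (3),
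$$\Psi_t-\Psi_{t+1}\ge c\,c_3\frac{R_{t+1}-R_t}{R_t\log R_t}\ge c\,c_3\int_{R_t}^{R_{t+1}}\frac{dx}{x\log x}.$$
The integral of $1/(x\log x)$ diverges at infinity, so $R_t$ is bounded. Then $|\nabla\Psi_t|$ is bounded away from zero. This contradicts (8), because $\tau_t\to\infty$. □

### B.3 PROOF OF THEOREM 3.6

Use the coordinates of Appendix B.1, and let $\mathcal I$ be the set of multi-indices occurring in $g$. After multiplying $P_1$ by an orthogonal matrix, we may assume $h=(\mathrm{He}_\nu/\sqrt{\nu!})_{\nu\in\mathcal I}$.

Let $B=P_1AV\operatorname{diag}\big(\exp(-|w_j|^2/2)\big)$, with columns $B_j$. For odd $|\nu|$, the Hermite expansion of the sine gives
$$\mu_\nu:=\sum_jB_jw_j^\nu=\pm\mathbb E[f\,\mathrm{He}_\nu],$$
where the sign depends only on $\nu$. Let $\Omega=(w_j^\nu)_{j\le n,\,\nu\in\mathcal I}$, and let $\mathbf 1_i$ be the $i$-th unit multi-index. Define the $n\times n$ matrices
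$$X_0=(\mu_\nu)_{\nu\in\mathcal I}=B\Omega,\qquad X_1=\Big(\sum_{i\le s}\mu_{\nu+2\cdot\mathbf 1_i}\Big)_{\nu\in\mathcal I}=B\operatorname{diag}\big(|U^\top w_j|^2\big)\Omega .$$
Substitute $f=h+r$. Up to errors $O(\|r\|)$, the matrix $X_0$ is a fixed invertible diagonal matrix, and $X_1$ is a fixed matrix with zero diagonal. For small $\|r\|$, both $B$ and $\Omega$ are therefore invertible, and
$$\sum_j|U^\top w_j|^2=\operatorname{tr}(X_0^{-1}X_1)=O(\|r\|).$$
It follows that $\frac12\le|\mu_{k\cdot\mathbf 1_1}|=O\big(|V|\,\|r\|^{k/2}\big)$. Since $\|r\|^2=O(\mathcal L)$, this proves the first claim.

Each objective in the statement is comparable to $\mathcal L$ along its trajectory. The proof of Lemma B.1 and the inequality $c\dot R^2\le-\dot F$ apply to each of them. Suppose $\mathcal L(\theta_t)=O(\tau_t^{-p})$, where we may assume $0<p<1$. Then
$$R(2\tau)-R(\tau)\le\sqrt{\tau F(\tau)/c}=O(\tau^{(1-p)/2}).$$
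Summing over dyadic intervals gives $|V_t|=O(\tau_t^{(1-p)/2})$. The first claim then forces $pk/4\le(1-p)/2$, that is, $p\le2/(k+2)$. □

### B.4 PROOFS OF THEOREM 3.7 AND PROPOSITION 3.8

*Proof of Theorem 3.7.* Every function on the samples lies in $\mathcal P$, so $\psi=\Phi h$. By (2) and (4), the matrix $Z=P_1AV\Phi$ satisfies
$$\sigma_{\min}(Z)\ge1-\|C\|_2^{1/2}\ge\tfrac12e^{-2\Psi_0}.$$
Hence
$$\sigma_n(\Phi_t)\ge\frac{e^{-2\Psi_0}}{2\|T\|_2R_t}. \tag{11}$$
By (1),
$$\nabla_V\Psi=T^\top\begin{pmatrix}\Lambda[r,h]\\ [e,h]\end{pmatrix}\Phi^\top .$$
Since $\Lambda\succeq I$, its norm is at least $\sigma_{\min}(T)\sigma_n(\Phi)\sqrt\ell$. With (2) and (11), this gives $|\nabla\Psi_t|\ge c_4\sqrt{\Psi_t}/R_t$ for some $c_4>0$. As long as $\Psi_t>0$, inequality (3) yields
$$\sqrt{\Psi_t}-\sqrt{\Psi_{t+1}}\ge\frac{\Psi_t-\Psi_{t+1}}{2\sqrt{\Psi_t}}\ge\frac{c\,c_4}{2}\log\frac{R_{t+1}}{R_t}.$$
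So $R_t$ is bounded, and the iterates converge because their path has finite length. By Lemma B.1 the step sizes are bounded away from zero, and (3) gives geometric decay.

The Gram matrix $\mathsf G=(\psi(\omega_i)\cdot\psi(\omega_j))_{i,j}$ has eigenvalues $M\sigma_i(\Phi)^2$. The readout block of $J$ gives $JJ^\top\succeq\mathsf G\otimes I_N$. Since $\nabla\Psi$ lies in the range of $J^\top$,
$$q_t\ge\lambda_{\min}(JJ^\top)/M\ge\sigma_n(\Phi_t)^2 .$$
This is bounded away from zero by (11). □

*Proof of Proposition 3.8.* Let $u_1,u_2$ be the first two columns of $U$. The space $\mathcal P$ contains a unit-norm multiple $y_U$ of the harmonic polynomial $\operatorname{Re}(u_1\cdot\omega+\mathrm i\,u_2\cdot\omega)^k$.

The harmonic homogeneous polynomials of degree $k$ form an irreducible representation of the orthogonal group. Hence $\mathbb E_U[y_U\otimes y_U]$ is $1/d_k$ times the projection onto them. If $\Pi'$ is the projection onto the model's function space, then $\mathbb E_U\|\Pi'y_U\|^2\le m'/d_k$.

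Write $y_U=\xi^\top h$ with $|\xi|=1$. Then $\ell\ge\|\xi^\top f-y_U\|^2\ge1-\|\Pi'y_U\|^2$, and taking expectations finishes the proof. □

### B.5 PROOF OF PROPOSITION 4.1

Put $T_1=P_1A$, which has full row rank. The stated readout gives $Z=\varepsilon T_1T_1^\top$. Therefore, for small $\varepsilon>0$,
$$C=I-Z-Z^\top+[f,f]=I-2\varepsilon T_1T_1^\top+O(\varepsilon^2)\prec I .$$

In the listed cases, $\det(\Phi^\top\Phi)$ is real analytic in $\vartheta$. It suffices to find one $\vartheta$ at which it is nonzero.

Let $\zeta=\alpha^{(L-1)}$ be the input of the last hidden layer. If $L=1$, then $\zeta=\omega$. Otherwise, pick $b_*$ with $\phi'(b_*)\ne0$. A chain of single neurons, each recentred at $b_*$, realizes a function $\chi$ with $\chi'(0)\ne0$. We choose the inner layers as follows.

- In Settings 2 and 3, we use $s$ chains, so that $\zeta$ has the components $\chi((U^\top\omega)_i)$. Polynomials in these components have arbitrary Taylor expansions up to order $k$ in $U^\top\omega$.
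- In Setting 4, we use one chain $\chi(v\cdot\omega)$, with $v$ small and generic. It separates the samples, so polynomials in it take arbitrary values on them.

In all these cases, including $L=1$, no nonzero $u\in\mathcal P$ is orthogonal to every polynomial in $\zeta$. In Setting 1°, no nonzero $u\in\mathcal P$ is orthogonal to every odd polynomial.

Suppose $u\in\mathcal P$ is orthogonal to $\phi(v\cdot\zeta+b)$ for all $(v,b)$. Differentiating in $v$ at $v=0$ gives
$$\phi^{(|\nu|)}(b)\,[u,\zeta^\nu]=0\qquad\text{for all }\nu\text{ and }b.$$
No derivative of $\phi$ vanishes identically, so $u=0$. In Setting 1°, the same argument applies with $b=0$ and odd $|\nu|$.

The projections of single neurons onto $\mathcal P$ therefore span $\mathcal P$. Choosing $n$ neurons with independent projections gives $\operatorname{rank}\Phi=n$. □
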